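# A Carleson threshold for Schrödinger's bridges: Geometric convergence with spatio-temporal marginals on convex bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schrödinger's bridge problem asks for the most likely evolution of diffusing particles that agrees with observed marginals. Eldesoukey, Movilla Miangolarra and Georgiou extended it to particles that are killed at prescribed places and times, and proposed a Fortet–Sinkhorn algorithm for the resulting system. We determine exactly when this algorithm converges geometrically. We assume a constant nondegenerate diffusion matrix, bounded drift and killing rate, and a doubling initial law on a compact convex set that also contains the killing sites. Then, from any start that is bounded above and away from zero, convergence is geometric if and only if the killing marginal is a *parabolic Carleson measure with packing constant less than one*. This condition involves the two marginals only. When the initial density is bounded below and some mass survives, it holds for every killing density in $L^{1+n/2}$, where $n$ is the dimension. The exponent cannot be lowered: for every $1\le p<1+n/2$ we construct a feasible problem with killing density in $L^p$ whose error is bounded below by a power of the iteration count. In these examples the iteration is not a strict contraction in Hilbert's metric.

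## I. Introduction

In 1931 Schrödinger [1] reduced the search for the most likely flow between two observed distributions to a pair of coupled equations. Fortet [2] solved them by successive approximation, and the alternating scheme is now called the *Fortet–Sinkhorn algorithm*. When the transition kernel is bounded above and away from zero, the algorithm contracts Hilbert's projective metric and hence converges geometrically [3], [4]. The same approach applies when particles may vanish between the two observations [5].

Much has since been learned about kernels that are not so bounded. For matrices, geometric convergence is tied to a strict form of Hall's condition, and its rate to a singular value of the limit [6]–[8]. In the borderline case the sharp rate is $1/k$ [9]. In continuous spaces, polynomial rates hold in great generality [10], [11]. Geometric rates have been proved under convexity, tail or Lyapunov conditions [12]–[15], and recently for regime-switching bridges with smooth positive kernels on compact supports [16]. These continuous results give sufficient conditions.

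Eldesoukey, Movilla Miangolarra and Georgiou [17] introduced a different kind of data. They prescribe the initial law $\mu$ together with the joint law $Q$ of the place and time at which particles are killed. Their Theorem 2 asserts convergence of the associated iteration, on the ground that it is a strict contraction in Hilbert's metric. However, killing may occur arbitrarily early, and the heat kernel degenerates as $t\to0$. A single problem of this kind therefore contains small-noise transport problems at every scale, even when all the data have compact support.

The present work determines how far geometric convergence extends. We treat priors with constant nondegenerate diffusion matrix and bounded drift and killing rate, and data on a compact convex set on which $\mu$ is doubling. Compare the mass that must be killed inside an open set, many diffusion lengths from its complement, with the mass that starts in that set. Let $\Theta$ be the worst such ratio. For starts bounded above and away from zero, we prove that *convergence is geometric if and only if $\Theta<1$*. Thus the noise level, the drift and the killing rate have no influence on whether convergence is geometric. To our knowledge, no necessary and sufficient condition on the data was known for this problem.

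The condition is Carleson's [18], in parabolic scaling and with a sharp constant. It resembles Hall's condition, but it is not a condition for feasibility, and feasible problems occur on both sides of the threshold. For initial densities bounded below, it yields the critical integrability exponent $1+n/2$ for the killing density.

Section II sets up the problem. Section III proves the two estimates behind the criterion. Section IV applies them to the algorithm, and Section V gives examples that cross the threshold.

## II. Problem Description and Formalism

The prior is the diffusion $dX_t=b(t,X_t)\,dt+\sigma\,dW_t$ in $\mathbb R^n$, $t\in[0,1]$, killed at rate $V(t,X_t)>0$. The data are a probability measure $\mu=\rho_0\,dx$ and a measure $Q$ of mass $|Q|\le1$, which gives the place and time $y=(z,t)$ of killing. The bridge problem is to minimize relative entropy with respect to the prior among path laws with these marginals. It is *feasible* if one of them has finite relative entropy.

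We assume the following throughout.

**(A1)** The matrix $\sigma$ is constant and invertible, and $b$ and $V$ are bounded.

**(A2)** There is a compact convex set $D$ with nonempty interior such that $\mu$ is carried by $D$ and $Q$ by $Y:=D\times(0,1]$. Moreover $\mu$ is *doubling*: for some $C,d\ge1$,
$$\mu(B(x,Rr))\le CR^d\mu(B(x,r)),\qquad x\in D,\ r>0,\ R\ge1,$$
where $B(x,r):=\{x'\in D:|x'-x|<r\}$.

The particles are not confined to $D$. Densities bounded above and below on $D$ are doubling, and so is the density $1-\cos2\pi x$ on $[0,1]$ used in [17].

Let $H(x,t,z)$ be the transition density of the killed prior from time $0$, and let $s(x)=\int H(x,1,z)\,dz$ be its survival probability. The iteration of [17] is
$$\hat\varphi_k=\frac{\rho_0}{\varphi_k},\qquad \varphi_{k+1}(x)=s(x)+\int_Y\frac{H(x,t,z)\,Q(dy)}{\int H(x',t,z)\hat\varphi_k(x')\,dx'}.\tag{1}$$
We call $\varphi_0$ *admissible* if it is bounded above and away from zero on $D$. We measure the error by the mismatch in the initial marginal,
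$$e_k:=\|\varphi_{k+1}\hat\varphi_k-\rho_0\|_{L^1}.$$

**Problem 1.** *Determine the data for which (1) converges geometrically, that is, $\limsup_k e_k^{1/k}<1$.*

For a nonempty relatively open set $O\subset D$, the *tent* of aperture $A$ over $O$ is
$$\Delta_A(O):=\{(z,t)\in Y:\ B(z,A\sqrt t)\subset O\}.$$
The *packing constant* of the data is the decreasing limit
$$\Theta:=\lim_{A\to\infty}\ \sup_O\frac{Q(\Delta_A(O))}{\mu(O)}\in[|Q|,\infty].\tag{2}$$
Neither $\Theta$ nor (A2) is affected by a linear change of coordinates, so we take $\sigma=I$. Below, $C$ and $c$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such factors.

We first normalize the iteration. For $x,z\in D$ and $t\le1$,
$$H(x,t,z)\asymp t^{-n/2}e^{-|x-z|^2/2t}.$$
Indeed, by Girsanov's formula, the ratio of $H$ to the heat kernel is the mean of $\exp(\int b\cdot dX-\int(\frac12|b|^2+V)\,du)$ over the Brownian bridge. The bridge has drift $(z-X_u)/(t-u)$, whose sub-Gaussian norm is at most $C(|x-z|/t+(t-u)^{-1/2})$. This has uniformly bounded integral over $[0,t]$. Hence the exponent has uniformly bounded exponential moments of both signs.

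Since $s\asymp1$, the kernel $\kappa(x,y)\propto H(x,t,z)/s(x)$, normalized by $\int\kappa(x,y)\mu(dx)=1$, satisfies
$$\kappa(x,y)\asymp\frac{e^{-\xi^2/2}}{N_y},\qquad \int e^{\xi^2/4}\kappa(x,y)\,\mu(dx)\le C.\tag{3}$$
Here $\xi:=|x-z|/\sqrt t$ and $N_y:=\mu(B(z,\sqrt t))$, and we have summed over annuli using doubling.

For a bounded function $w\ge0$ that is positive $\mu$-a.e., put
$$Kw(y):=\int\kappa(x,y)w(x)\,\mu(dx),\qquad \pi_y(dx):=\frac{\kappa(x,y)w(x)}{Kw(y)}\,\mu(dx),$$
and $Tf(y):=\int f\,d\pi_y$. In terms of $w_k:=s/\varphi_k$, iteration (1) reads $w_{k+1}=F_Qw_k$, where
$$F_Qw(x):=\Big(1+\int\frac{\kappa(x,y)}{Kw(y)}\,Q(dy)\Big)^{-1}.$$
The map $F_Q$ is order preserving, $F_Qw\le1$, and
$$w\mu+\int\pi_y\,Q(dy)=\frac{w}{F_Qw}\,\mu.\tag{4}$$
The left side has finite mass, so $F_Qw>0$ a.e.

Let $\mathbf P[w]$ be the path measure in which the survivors start from $w\mu$, the killing marginal is $Q$, and the particles killed at $y$ start from $\pi_y$. Given this information, paths follow the conditioned prior. By (4), $\mathbf P[w_k]$ has initial marginal
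$$\mu_k:=\frac{w_k}{w_{k+1}}\,\mu,\qquad\text{and}\qquad e_k=\|\mu_k-\mu\|,$$
where the norm is total variation. An a.e. positive fixed point $w$ of $F_Q$ solves the Schrödinger system of [17], and $\mathbf P[w]$ is then the associated bridge.

## III. Establishing the Criterion

### A. Packing controls the oscillation of the potential

We first extend the packing inequality from balls contained in a set to balls almost contained in it. This is a halo estimate of Solyanik's type [19].

**Lemma 1.** *Let $\Theta<1$. There are $\theta,\eta\in(0,1)$ and $A\ge1$ with the following property, where $B_y:=B(z,A\sqrt t)$. Let $f\ge0$ on $D$ and $g\ge0$ on $Y$ be Borel functions. If $\mu(B_y\cap\{f<g(y)\})\le\eta\mu(B_y)$ for every $y$, then $\int g\,dQ\le\theta\int f\,d\mu$.*

*Proof.* Choose $A_0\ge1$ and $\theta_0<1$ such that $Q(\Delta_{A_0}(O))\le\theta_0\mu(O)$ for all $O$, and put $A=2A_0$. By integration over level sets, it suffices to treat indicators $f=1_E$ and $g=1_{Y'}$.

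Let $O$ be the union of the balls $B(z,A_0\sqrt t)$ with $y\in Y'$, so that $Y'\subset\Delta_{A_0}(O)$. If $x$ lies in one of these balls, then
$$B':=B(x,A_0\sqrt t)\subset B_y\subset B(x,3A_0\sqrt t).$$
For small $\eta$, doubling gives $\mu(B'\setminus E)\le C\eta\,\mu(B'\cap E)$. By Besicovitch's theorem, $O$ is covered by such balls $B'$ with bounded overlap. Thus $\mu(O)\le(1+C\eta)\mu(E)$. Choose $\eta$ so that $\theta:=\theta_0(1+C\eta)<1$. ∎

The potential $-\log w$ need not be bounded. We show instead that it has *bounded lower oscillation* in the sense of Coifman and Rochberg [20]. The difficulty is that a particle may be killed many diffusion lengths from its starting point. Such a move changes the potential by a quadratic amount, and the test function below is chosen so that this change compensates for the distance traveled.

**Proposition 1.** *Let $\Theta<1$. Suppose that $w=F_{Q'}w$ for some $Q'\le Q$, and that $\log w$ has finite $\mu$-moments of all orders. There are $\beta\ge d$, $C$ and $c$, independent of $w$ and $Q'$, such that:*

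*i) whenever $w(x_0)>0$ and $r>0$,*
$$\int_{B(x_0,r)}\Big(\log\frac{w(x_0)}{w}\Big)_+^\beta d\mu\le C\mu(B(x_0,r));$$

*ii) $\pi_y(E)\ge c$ whenever $\mu(E\cap B_y)>\eta\mu(B_y)$.*

*Proof.* Put $a(x)=\log(w(x_0)/w(x))$ and $h(y)=\log(w(x_0)/Kw(y))$, so that $\pi_y=e^{h-a}\kappa\,\mu$. The equation for $w$ at $x_0$ gives
$$\int e^{h(y)}\kappa(x_0,y)\,Q'(dy)\le1.\tag{5}$$
Let $m=d+1$ and
$$R(x)=r+|x-x_0|,\qquad f=a_+^\beta R^{-m},\qquad I=\int R^{-m}d\mu .$$
Doubling gives $I\le Cr^{-m}\mu(B(x_0,r))$. Hence i) follows once we show $\int f\,d\mu\le CI$.

Fix $\epsilon>0$ with $\theta(1+\epsilon)^2<1$. Then fix $\beta>2m$ with $\exp\big(m^2/(4(\beta-m))\big)<1+\epsilon$. By (4),
$$\int f\,d\mu=\int fw\,d\mu+\iint f\,d\pi_y\,Q'(dy).\tag{6}$$
Since $w\le e^{-a}$ and $a_+^\beta e^{-a}\le C$, the first term is at most $CI$.

Write $R_y=R(z)+\sqrt t$ and $\omega=R_y/\sqrt t$. Given $y$, call $x$ *near* if $|x-x_0|\le\sqrt t/\omega$, and *far* otherwise. At near points $|x_0-z|^2-|x-z|^2\le2t$, so $\kappa(x,y)\le C\kappa(x_0,y)$. By (5), near points contribute at most $CI$ to (6).

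At a far point, the ratio $q=R(x)/R_y$ satisfies both $q\ge\omega^{-2}$ and
$$q\ge1-\frac{1+\xi}{\omega}.\tag{7}$$
Using the first bound if $\omega\le2(1+\xi)$ and the second otherwise, we get
$$q\ge\tfrac14(1+\xi)^{-2}.\tag{8}$$
The far points contribute $\int JR_y^{-m}\,dQ'$, where $J(y):=\int_{\rm far}a_+^\beta q^{-m}\,d\pi_y$.

Let $\zeta=(a-h+\xi^2/4)_+$. By (3), $\int e^\zeta d\pi_y\le C$. Where $a>0$, both $a$ and $\xi^2/4$ are at most $h_++\zeta$. With (8), this yields
$$J(y)\le\Big(\int_{\rm far}(a_+^\beta q^{-m})^2\,d\pi_y\Big)^{1/2}\le C(1+h_+)^{\beta+m}.\tag{9}$$
We split $Y$ into three parts, using a large constant $L\ge4$.

*First part: $h<L$.* Here $J\le C$. Since $R\le AR_y$ on $B_y$, Lemma 1 gives $\int R_y^{-m}dQ\le A^mI$. The contribution is at most $CI$.

*Second part: $h\ge L$ and $\omega^2/2<h-\sqrt h$.* Here $e^h\kappa(x_0,y)\ge ce^{\sqrt h}/N_y$. Also $R_y^{-m}\le I/N_y$, because $R\le R_y$ on $B(z,\sqrt t)$. So (9) gives $JR_y^{-m}\le CIe^h\kappa(x_0,y)$. By (5), the contribution is at most $CI$.

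*Third part: $h\ge L$ and $\omega^2/2\ge h-\sqrt h$.* We claim that, for large $L$,
$$J\le(1+\epsilon)h^\beta.\tag{10}$$
Consider first the set where $a>\max(0,h+\sqrt h-\xi^2/2)$. On it, $d\pi_y/d\mu$ is at most $Ce^{-\sqrt h}/N_y$ and at most $e^h\kappa$. Use the first bound where $\xi^2<8h$ and the second elsewhere. By (3), the set has $\pi_y$-measure at most $Ch^{d/2}e^{-\sqrt h}+Ce^{-h}$. By Cauchy–Schwarz and (9), its contribution to $J$ tends to zero as $h\to\infty$.

At the other far points with $a>0$ we have $a\le h+\sqrt h-\xi^2/2$, and so $\xi\le2\sqrt h$. Let $q_1=\min(q,1)$. By (8), $q_1\ge1/(36h)$. By (7), $(1+\xi)^2/2\ge(h-\sqrt h)(1-q_1)^2$. Therefore $a\le h(2q_1-q_1^2)+5\sqrt h$, and
$$(a/h)^\beta q^{-m}\le\big(2q_1-q_1^2+5h^{-1/2}\big)^\beta q_1^{-m}.$$
Since $h^{-1/2}\le6\sqrt{q_1}$, the right side is at most $32^\beta q_1^{\beta/2-m}$. It is thus at most $1$ for $q_1$ below some fixed $q_*>0$. On $[q_*,1]$ it converges uniformly, as $h\to\infty$, to
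$$(1-v^2)^{\beta-m}(1+v)^m\le e^{mv-(\beta-m)v^2}\le e^{m^2/(4(\beta-m))},\qquad v=1-q_1.$$
This proves (10).

Next, $\int e^{h-a}\kappa\,d\mu=1$ and $\kappa\ge c/\mu(B_y)$ on $B_y$. By Markov's inequality, $a\ge h-C$ on $B_y$ outside a set of measure at most $\eta\mu(B_y)$, with $C$ independent of $L$. Moreover $\omega^2\ge L$, so $R\le(1+A/\sqrt L)R_y$ on $B_y$. For large $L$, we conclude that $(1+\epsilon)f\ge h^\beta R_y^{-m}$ on $B_y$ outside the exceptional set. By Lemma 1 and (10), the third part contributes at most $\theta(1+\epsilon)^2\int f\,d\mu$.

Altogether,
$$\int f\,d\mu\le CI+\theta(1+\epsilon)^2\int f\,d\mu.$$
The integral is finite by hypothesis, so i) follows.

For ii), let $u=-\log w$ and let $\bar u$ be its $\mu$-average over $B_y$. For $x\in D$, the ball $B(x,(\xi+A)\sqrt t)$ contains $B_y$ and has measure at most $C(1+\xi)^d\mu(B_y)$. Part i), Jensen's inequality and $\beta\ge d$ give
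$$u(x)\ge\bar u-C(1+\xi).$$
By (3), $Kw(y)\le Ce^{-\bar u}$. Also, $u-\bar u$ is bounded below on $B_y$ and has mean zero there. Hence $u\le\bar u+C/\eta$ on $B_y$ outside a set of measure at most $\eta\mu(B_y)/2$. Off this set, $d\pi_y/d\mu\ge c/\mu(B_y)$ on $B_y$. This proves ii). ∎

### B. A spectral gap forces packing

For the converse, we magnify the problem where the initial law of the survivors is furthest from doubling. The limit is a noiseless problem, and we show that it contains a set that exchanges no mass with its complement.

**Proposition 2.** *Let $w=F_Qw$ be positive a.e. Suppose that, for some $\lambda<1$,*
$$\int(Tf)^2\,dQ\le\lambda\int f^2\,d\mu\qquad\text{for all }f\in L^2(\mu).\tag{11}$$
*Then $\nu:=w\mu$ is doubling, and $\Theta\le\lambda$.*

*Proof.* By (3), $\pi_y$ is comparable to the normalization of $e^{-\xi^2/2}\nu$. If $\nu$ is doubling, then $\pi_y(\xi\ge A)\le\epsilon_A$ for all $y$, where $\epsilon_A\to0$ as $A\to\infty$. Taking $f=1_O$ in (11) gives $(1-\epsilon_A)^2Q(\Delta_A(O))\le\lambda\mu(O)$, so $\Theta\le\lambda$. It remains to prove doubling. Suppose it fails.

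*Step 1: Magnification.* The quantity $\log[\nu(B(x,2r))/\nu(B(x,r))]$ is bounded over $x\in D$ and $r\ge1/j$, because $\nu$ has support $D$. Choose $(c_j,r_j)$ in this range at which its value $M_j$ is at least half the supremum. Then $M_j\to\infty$ and $r_j\to0$.

Rescale space by $x\mapsto(x-c_j)/r_j$ and time by $t\mapsto M_jt/r_j^2$. Denote the rescaled objects by $D_j,\mu^j,Q^j,\nu^j$. Normalize so that $\mu^j(B(0,1))=\nu^j(B(0,1))=1$, multiplying $Q^j$ by the same factor as $\mu^j$. In the rest of this proof, balls are taken in $\mathbb R^n$. The Gaussian factor is now $e^{-M_j|x-z|^2/2t}$. The choice of $(c_j,r_j)$ gives $\nu^j(B(0,2))=e^{M_j}$ and
$$\nu^j(B(z,R))\le(2R)^{3M_j}\nu^j(B(z,1)),\qquad z\in D_j,\ R\ge1.\tag{12}$$
In particular,
$$\nu^j(B(z,1))\ge(2|z|+2)^{-3M_j},\qquad z\in D_j.\tag{13}$$

We pass to subsequences freely. The sets $D_j$ converge locally to a closed convex set $D_\infty\ni0$. It has nonempty interior, since eventually $D_j\supset D-c_j$. The measures $\mu^j$ converge vaguely to a doubling measure $\mu^\infty$ with support $D_\infty$, and $\mu^\infty(B(0,R))\le CR^d$ for $R\ge1$.

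We may also assume that $-M_j^{-1}\log\nu^j(O)$ converges in $(-\infty,\infty]$ for every rational ball $O$. Let $U(x)$ be the supremum of these limits over $O\ni x$. Then $U$ is lower semicontinuous, and, as in [21, Theorem 4.1.11],
$$\liminf_j\frac{\log\nu^j(O)}{M_j}\ge-\inf_OU,\qquad \limsup_j\frac{\log\nu^j(O')}{M_j}\le-\inf_{O'}U$$
for open $O$ and compact $O'$. Consequently, for all $z\in D_\infty$,
$$\inf_{B(0,1)}U\ge0,\qquad \min_{\bar B(0,2)}U\le-1,\qquad \min_{\bar B(z,2)}U\le3\log(2|z|+2).\tag{14}$$

For $t>0$, call $(x,z,t)$ a *contact* if $x$ minimizes $U+|\cdot-z|^2/2t$. Equivalently, $U(x)<\infty$ and, with the *slope* $p=(z-x)/t$,
$$U(x')\ge U(x)+p\cdot(x'-x)-|x'-x|^2/2t\qquad\text{for all }x'.\tag{15}$$
Call $(x,z,0)$ a contact if $U=\infty$ on $B(z,|x-z|)$.

For $\tau>0$, let $G$ be the set of $x$ such that $(x,z,\tau)$ is a contact for some $z\in D_\infty$. It is the projection of a closed set, hence $\sigma$-compact. If such a contact has $|x|<1$, then (14) gives
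$$|x-z|^2\le6\tau\log(2|z|+2)+4\qquad\text{and}\qquad2\tau\le4+6|z|.$$
These inequalities are incompatible for large $\tau$. Fix such a $\tau$ and put $E=D_\infty\setminus G$. Then $\mu^\infty(E\cap B(0,1))>0$.

*Step 2: Survivors and particles killed late start in $G$.* Put
$$\mu^j_{\rm late}=\mu^j-\int_{t<\tau}\pi_y\,Q^j(dy),$$
and let $\mu_{\rm late}$ be a vague limit. By (3) and (4), $\mu^j_{\rm late}\asymp\Phi_j\nu^j$. Here $\Phi_j$ is a positive constant plus a positive mixture of the functions $e^{-M_j|\cdot-z|^2/2t}$ with $z\in D_j$ and $t\ge\tau$. We regard the constant as a term with $t=\infty$.

Let $x\in\operatorname{supp}\mu_{\rm late}$. Each neighborhood $O$ of $x$ satisfies $\liminf_j\nu^j(O)\sup_{O\cap D_j}\Phi_j>0$. A diagonal choice gives $x_j\in D_j$ with
$$x_j\to x,\qquad\liminf_j M_j^{-1}\log\Phi_j(x_j)\ge U(x).$$
Let $\langle\cdot\rangle$ denote the average over the terms of $\Phi_j$, weighted by their values at $x_j$. The point $z_j=x_j+\langle(\tau/t)(z-x_j)\rangle$ lies in $D_j$ by convexity. Jensen's inequality and $t\ge\tau$ give, for all $x'$,
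$$\Phi_j(x')\ge\Phi_j(x_j)\exp\Big(M_j\frac{|x_j-z_j|^2-|x'-z_j|^2}{2\tau}\Big).$$

We integrate this against $\nu^j$ and use $\Phi_j\nu^j\le C\mu^j$. Integration over $B(z_j,1)$, together with (13), gives $|x_j-z_j|^2\le C\log(2|z_j|+2)$. So we may assume $z_j\to z\in D_\infty$. Integration over small balls around an arbitrary point $x'$ then gives
$$U(x)+|x-z|^2/2\tau\le U(x')+|x'-z|^2/2\tau.$$
Thus $x\in G$, and $\mu_{\rm late}(E)=0$.

*Step 3: Particles killed early start at contacts.* Define
$$\Gamma^j(dx,dx',dy)=1_{t<\tau}\,\pi_y(dx)\,\pi_y(dx')\,Q^j(dy),$$
and let $\Gamma$ be a vague limit on $\mathbb R^{3n}\times[0,\tau]$. For $t<\tau$ and integers $i\ge1$, (12) gives
$$\pi_y(i\le|x-z|<i+1)\le Ce^{-M_j(i^2-1)/2\tau}(2i+2)^{3M_j}.$$
So there is an integer $\ell$ such that $\pi_y(|x-z|\ge i)\le Ce^{-M_ji}$ for all $i\ge\ell$. For large $j$ it follows that
$$Q^j(|z|<R,\ t<\tau)\le2\mu^j(B(0,R+\ell))\le C(R+\ell)^d.$$
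Summing over annuli in $z$, we find for each $R$ that
$$\Gamma^j\big(|x|<R,\ \max(|x-z|,|x'-z|)\ge\ell\big)\to0.$$
Hence $|x-x'|\le2\ell$ on $\operatorname{supp}\Gamma$, and no mass escapes to infinity: the $x$- and $x'$-marginals of $\Gamma$ both equal $\mu^\infty-\mu_{\rm late}$.

Suppose $(x,z,t)$ is not a contact. Then some point $x''$ with $U(x'')<\infty$ gives a strictly smaller value of $U+|\cdot-z|^2/2t$, or is strictly closer to $z$ if $t=0$. For small rational balls $O\ni x$ and $O''\ni x''$, we get $\pi_y(O)\le e^{-cM_j}\pi_y(O'')$ for large $j$, uniformly for $y$ in a neighborhood $W$ of $(z,t)$. Therefore
$$\Gamma^j(O\times\mathbb R^n\times W)\le e^{-cM_j}\mu^j(O'')\to0.$$
Thus both $(x,z,t)$ and $(x',z,t)$ are contacts on $\operatorname{supp}\Gamma$.

*Step 4: The slope is unique almost everywhere.* Let $Z$ be the set of points that have two contacts with positive times and different slopes. We use Zajíček's argument for monotone operators [22]. Inequality (15) persists when $t$ decreases with $p$ fixed. So we may take both times equal to $1/i$ for some integer $i$.

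Two contacts $(x_1,z_1,1/i)$ and $(x_2,z_2,1/i)$ satisfy $(x_1-x_2)\cdot(z_1-z_2)\ge0$. Fix rational vectors $v\ne v'$. Consider the points having contacts at time $1/i$ with one value of $z$ within $|v-v'|/4$ of $v$ and another within $|v-v'|/4$ of $v'$. Any two such points satisfy
$$|(x_1-x_2)\cdot(v-v')|\le\tfrac12|x_1-x_2|\,|v-v'|,$$
so they all lie on one Lipschitz hypersurface. Hence $Z$ is covered by countably many such hypersurfaces.

Each of them is $\mu^\infty$-null. Indeed, every small ball around a given point of $D_\infty$ contains a ball of comparable radius that lies in $D_\infty$ and misses the hypersurface. By doubling, the hypersurface has no $\mu^\infty$-density point. So $\mu^\infty(Z)=0$.

*Step 5: The set $E$ is isolated.* Let $(x,x',z,t)\in\operatorname{supp}\Gamma$ with $x'\in G\setminus Z$, and let $p$ be the unique slope at $x'$. We show that $x\in G$. This is immediate if $t=\tau$.

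If $0<t<\tau$, then $x$ and $x'$ minimize the same function, so
$$U(x)=U(x')+p\cdot(x-x')-|x-x'|^2/2t.$$
Comparison with (15) at $x'$ and time $\tau$ forces $x=x'$.

If $t=0$, the function $\frac12(|x'-z|^2-|\cdot-z|^2)$ vanishes at $x'$ and is nonpositive wherever $U$ is finite. Adding it to the right side of (15) at $x'$ produces a contact with slope $p+z-x'$. Hence $z=x'$. Then $U(z)<\infty$, and the contact $(x,z,0)$ forces $x=z=x'$.

It follows that $\Gamma(x\in E,\ x'\notin E)=0$. Now (11) passes to the limit as
$$\int f(x)f(x')\,d\Gamma\le\lambda\int f^2\,d\mu^\infty$$
for continuous compactly supported $f\ge0$. It extends to indicators of bounded Borel sets, because the marginals of $\Gamma$ are at most $\mu^\infty$. With $E_R=E\cap B(0,R)$, Steps 2 and 3 now give
$$\mu^\infty(E_R)\le\Gamma(x,x'\in E_{R+2\ell})\le\lambda\,\mu^\infty(E_{R+2\ell}).$$
Since $\mu^\infty(E_1)>0$, this contradicts the polynomial growth of $\mu^\infty$. ∎

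## IV. The Fortet–Sinkhorn Algorithm

We can now solve Problem 1. Besides Section III, the proof uses two familiar tools: the data-processing inequality along Sinkhorn iterates [10], [11], and Cheeger's inequality for killed chains [23]. We include the short arguments for both.

**Theorem 1.** *Assume (A1) and (A2), and let $\varphi_0$ be any admissible start. Then:*

*i) iteration (1) converges geometrically if and only if $\Theta<1$;*

*ii) in that case $F_Q$ has an a.e. positive fixed point $w$, independent of $\varphi_0$, and $\mathbf P[w_k]\to\mathbf P[w]$ geometrically in total variation;*

*iii) if $\varphi_0\le s$, then $\limsup_k e_k^{1/k}\ge\min(\Theta,1)$.*

*Proof. Necessity.* Suppose that $e_k$ decays geometrically. Then $\sum_k|w_k/w_{k+1}-1|<\infty$ a.e., so $w_k$ converges a.e. to some $w>0$. Writing $w/w_k$ as a product of successive ratios gives
$$\int(1-w/w_k)_+\,d\mu\le\sum_{j\ge k}e_j.\tag{16}$$
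By dominated convergence $Kw_k\to Kw$, and Fatou's lemma gives $w\le F_Qw$ a.e. By (4),
$$\int\frac{w}{F_Qw}\,d\mu=\int w\,d\mu+|Q|=\lim_k\mu_k(D)=1.$$
So $w$ is a fixed point, after modification on a null set.

Let $T:L^2(\mu)\to L^2(Q)$ be the operator associated with $w$. It is a contraction by (4). The operator $S=T^*T$ preserves positivity, and $S1=1-w$. The definition of $F_Q$ and Jensen's inequality give
$$\frac w{w_{k+1}}-1=T^*\Big(\frac1{T(w_k/w)}-1\Big)\le S\Big(\frac w{w_k}-1\Big).\tag{17}$$
If $w_0\ge c_0>0$, it follows that
$$w/w_k-1\le S^k(w/c_0-1).\tag{18}$$
Put $m_k=\int S^k1\,d\mu$. Integrating (18) and using (16), we obtain
$$\sum_{j\ge k}e_j\ge m_k-\frac{m_k-m_{k+1}}{c_0}.\tag{19}$$

We may assume $Q\neq0$. For bounded $f$ we have $\int fS^kf\,d\mu\le\|f\|_\infty^2m_k$. Since bounded functions are dense, the spectral theorem gives $m_k^{1/k}\to\|S\|$. The moment sequence $m_k$ is log-convex, so also $m_{k+1}/m_k\to\|S\|$.

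If $\|S\|=1$, the right side of (19) eventually exceeds $m_k/2$, which does not decay geometrically. Hence $\|S\|<1$, and Proposition 2 gives $\Theta\le\|S\|<1$. When $\varphi_0\le s$ we may take $c_0=1$. The right side of (19) is then $m_{k+1}$, which proves iii).

*Sufficiency for $w_0=1$.* Let $\Theta<1$. The sequence $w_k$ decreases. For $k\ge1$, the iterate $w_k$ solves exactly a problem with less killing:
$$w_k=F_{Q'}w_k,\qquad Q'=\frac{Kw_k}{Kw_{k-1}}\,Q\le Q.$$
Each ratio $w_j/w_{j+1}\ge1$ is integrable, so $\log w_k$ has moments of all orders. Thus Proposition 1 applies uniformly in $k$.

Let $\pi_y^k$ and $T_k$ be associated with $w_k$. By Proposition 1 ii) and Lemma 1, every Borel set $E$ satisfies
$$Q\{y:\pi^k_y(E)>1-c\}\le\theta\mu(E)\le\theta\mu_k(E).$$
Since $v^2\le(1-c)v+c\,1_{v>1-c}$ for $v\in[0,1]$, identity (4) yields
$$\int\pi_y^k(E)^2\,dQ\le(1-\epsilon_0)\mu_k(E),\qquad\epsilon_0:=c(1-\theta).\tag{20}$$

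Let $f\ge0$ with $\int f^2d\mu_k=1$. Let $I_-$ and $I_+$ be the integrals of $\min(f(x),f(x'))^2$ and $\max(f(x),f(x'))^2$ against $\int\pi_y^k\otimes\pi_y^k\,dQ$. Applying (20) to the level sets of $f^2$ gives $I_-\le1-\epsilon_0$. Also $I_-+I_+\le2$. By Cauchy–Schwarz,
$$\int(T_kf)^2\,dQ\le\sqrt{I_-I_+}\le\sqrt{1-\epsilon_0^2}=:\lambda.$$

Now put $g_k=1-w_{k+1}/w_k\in[0,1]$. The definition of $F_Q$ gives
$$g_{k+1}(x)=w_{k+2}(x)\int\frac{\kappa(x,y)}{Kw_{k+1}(y)}\,T_kg_k(y)\,Q(dy).$$
This is an integral of $T_kg_k$ against a measure of mass at most one. Apply Jensen's inequality and integrate against $\mu_{k+1}$ to get
$$\int g_{k+1}^2\,d\mu_{k+1}\le\int(T_kg_k)^2\,dQ\le\lambda\int g_k^2\,d\mu_k .$$
As $e_k=\int g_k\,d\mu_k$ and $\mu_k(D)\le2$, we conclude that $e_k\le2\lambda^{(k-1)/2}$.

*Sufficiency for any admissible start.* Denote the sequence just studied by $\bar w_k$. By the first part of the proof, it decreases to a fixed point $w$ with $\|S\|<1$. By (16), $\delta_k:=\int(1-w/\bar w_k)\,d\mu$ decays geometrically.

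For any admissible start and $k\ge1$, monotonicity gives $w_k\le\bar w_{k-1}$. Inequality (18) also holds, so
$$\delta_k':=\int(w/w_k-1)_+\,d\mu\le\|S\|^k/c_0.$$
The surviving parts of $\mathbf P[w_k]$ and $\mathbf P[w]$ differ by $\int|w_k-w|\,d\mu\le\delta_{k-1}+\delta_k'$. The killed parts have equal mass and relative density $(w_k/w)/T(w_k/w)$. They therefore differ by at most
$$2\int\Big(1-\frac{w_k}{w}\Big)_+d\mu+2\int\Big(1-\frac1{T(\bar w_{k-1}/w)}\Big)dQ\le2\delta_k'+2\delta_k,$$
where we used the equality in (17) for $\bar w_{k-1}$. Since $e_k\le\|\mathbf P[w_k]-\mathbf P[w]\|$, this proves i) and ii). ∎

The criterion is often easy to check. Since $\Delta_A(O)\subset O\times(0,1]$, it holds whenever the spatial marginal of $Q$ is at most $\theta\mu$ for some $\theta<1$, however early the killing occurs. It also holds at the following integrability exponent, with no smallness condition on the norm.

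**Theorem 2.** *Assume (A1) and (A2), that $\rho_0$ is bounded away from zero on $D$, and that $|Q|<1$. If $Q$ has a density in $L^{1+n/2}(Y)$, then $\Theta=|Q|$, and (1) converges geometrically from every admissible start.*

*Proof.* The set $O=D$ gives the ratio $|Q|$ in (2). For $O\ne D$, let $\delta(z)=\operatorname{dist}(z,D\setminus O)\le\operatorname{diam}D$. By Vitali's lemma there are disjoint balls $B(z_i,\delta_i)\subset O$, with $\delta_i=\delta(z_i)$, such that every $z\in O$ satisfies $|z-z_i|<3\delta_i$ and $\delta(z)\le2\delta_i$ for some $i$. Hence
$$\Delta_A(O)\subset\bigcup_iB(z_i,3\delta_i)\times(0,4\delta_i^2/A^2].$$
By Hölder's inequality, the $i$-th cylinder has $Q$-mass at most $C\delta_i^nA^{-2n/(n+2)}$. Convexity of $D$ and the lower bound on $\rho_0$ give $\sum_i\delta_i^n\le C\mu(O)$. So the ratio in (2) tends to zero as $A\to\infty$, uniformly over $O\ne D$. ∎

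## V. Example

We now construct feasible problems that cross the threshold and show that the exponent in Theorem 2 is optimal.

Take $D=[0,1]^n$ and $\rho_0=1$ on $D$. Let the prior be Brownian motion started from $\rho_0$ and killed at a constant rate. Fix $\alpha>1$, and for $j\ge j_0$ put
$$r_j=2^{-j},\qquad t_j=r_j^{2+n/\alpha}.$$
Choose Euclidean balls $B_j$ of radius $r_j$ whose concentric dilates $4B_j$ are disjoint and contained in $D$. For $0<\gamma\le2$, let $Q$ have density
$$\gamma\sum_{j\ge j_0}t_j^{-1}\,1_{B_j}(z)\,1_{[t_j,2t_j]}(t).\tag{21}$$
Increasing $j_0$ makes the killed mass as small as we wish. We require $|Q|\le1/4$.

**Theorem 3.** *For the data (21):*

*i) the bridge problem is feasible and $\Theta=\gamma$, so convergence from an admissible start is geometric exactly when $\gamma<1$;*

*ii) for $1\le p<1+n/2$, the density lies in $L^p$ whenever $\alpha>n(p-1)/(n+2-2p)$;*

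*iii) if $\gamma=2$, then for every admissible start there is $c>0$ such that $e_k\ge ck^{-\alpha}$ for all $k\ge1$. Moreover, the Hilbert distance between $\varphi_k$ and $\varphi_{k+1}$ on $D$ is finite and at least $\log(6/5)$ for all $k\ge1$.*

*Proof.* i) Let the particles killed in $B_j$ start uniformly in $4B_j$. This uses at most half the initial density there. Let all other particles survive, and fill in the paths with the conditioned prior. The relative entropy of this law is at most
$$C+C\sum_jr_j^n\big(j+r_j^2/t_j\big),$$
which is finite because $\alpha>1$.

The spatial marginal of $Q$ is at most $\gamma\mu$, so $\Theta\le\gamma$. Conversely, let $O$ be the ball concentric with $B_j$ of radius $r_j+A\sqrt{2t_j}$. Its tent contains $B_j\times[t_j,2t_j]$. Letting $j\to\infty$ with $A$ fixed gives $\Theta\ge\gamma$.

ii) The integral of the $p$-th power of (21) is a constant times $\sum_jr_j^{\,n-(p-1)(2+n/\alpha)}$. The exponent is positive under the stated condition.

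iii) By (3), the $j$-th term of (21) contributes at most $C$ to $\int\kappa(x,y)Q(dy)$. For $x\notin4B_j$ it contributes at most $Ce^{-r_j^2/t_j}$. Hence $F_Q1$ is bounded away from zero.

The map $F_Q$ is order preserving and satisfies $F_Q(cw)\ge cF_Qw$ for $c\le1$. So there is $c_1\in(0,1)$ with $w_0\ge c_1$ and $w_1\ge c_1w_0$. Induction gives $w_{k+1}\ge c_1w_k$, and thus $c_1^{k+1}\le w_k\le1$ for $k\ge1$.

Define $\delta$ by $(1+\delta)^n=5/4$, and let $B_j'$ be the concentric dilate $(1+\delta)B_j$. For $y\in B_j\times[t_j,2t_j]$, (3) gives
$$\pi_y^k(D\setminus B_j')\le Cc_1^{-k-1}\exp(-\delta^2r_j^2/8t_j).$$
This is at most $1/16$ once $r_j^{-n/\alpha}\ge C'k$, for a suitable $C'$. For every such $j$, identity (4) gives
$$\mu_k(B_j')\ge\tfrac{15}{16}\cdot2\mu(B_j)=\tfrac32\mu(B_j').$$
The least such $j\ge j_0$ satisfies $r_j^n\ge ck^{-\alpha}$. This proves the bound on $e_k$.

Finally, $\varphi_{k+1}/\varphi_k=d\mu_k/d\mu$ is bounded above and away from zero. Its essential supremum is at least $3/2$, while its mean is at most $1+|Q|\le5/4$. The Hilbert distance is the logarithm of the ratio of its supremum to its infimum, so it is finite and at least $\log(6/5)$. ∎

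In particular, the strict contraction invoked in the proof of [17, Theorem 2] does not hold in the generality stated there. It fails for a Brownian prior, a uniform initial law and an arbitrarily small killed mass. The example does not exclude convergence in weaker senses.

## VI. Conclusions

Under (A1) and (A2), one number computed from the marginals decides whether the Fortet–Sinkhorn algorithm for killed flows converges geometrically from admissible starts. For initial densities bounded below and positive surviving mass, $1+n/2$ is the least integrability exponent of the killing density that guarantees such convergence.

Two questions remain open. We do not know whether the polynomial exponents in Theorem 3 are the worst possible for a given $p<1+n/2$. Also, both propositions use the exact Gaussian exponent in (3), so a state-dependent diffusion matrix would require versions of them in the associated Riemannian metric.

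## References

[1] E. Schrödinger, "Über die Umkehrung der Naturgesetze," *Sitzungsber. Preuss. Akad. Wiss., Phys.-Math. Kl.*, pp. 144–153, 1931.

[2] R. Fortet, "Résolution d'un système d'équations de M. Schrödinger," *J. Math. Pures Appl.*, vol. 19, pp. 83–105, 1940.

[3] J. Franklin and J. Lorenz, "On the scaling of multidimensional matrices," *Linear Algebra Appl.*, vol. 114/115, pp. 717–735, 1989.

[4] Y. Chen, T. T. Georgiou, and M. Pavon, "Entropic and displacement interpolation: a computational approach using the Hilbert metric," *SIAM J. Appl. Math.*, vol. 76, pp. 2375–2396, 2016.

[5] Y. Chen, T. T. Georgiou, and M. Pavon, "The most likely evolution of diffusing and vanishing particles: Schrödinger bridges with unbalanced marginals," *SIAM J. Control Optim.*, vol. 60, pp. 2016–2039, 2022.

[6] G. W. Soules, "The rate of convergence of Sinkhorn balancing," *Linear Algebra Appl.*, vol. 150, pp. 3–40, 1991.

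[7] P. A. Knight, "The Sinkhorn–Knopp algorithm: convergence and applications," *SIAM J. Matrix Anal. Appl.*, vol. 30, pp. 261–275, 2008.

[8] Z. Qu, A. Galichon, W. Gao, and J. Ugander, "On Sinkhorn's algorithm and choice modeling," arXiv:2310.00260.

[9] G. Wang, "Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis," arXiv:2606.28973.

[10] F. Léger, "A gradient descent perspective on Sinkhorn," arXiv:2002.03758.

[11] P. Ghosal and M. Nutz, "On the convergence rate of Sinkhorn's algorithm," arXiv:2212.06000.

[12] G. Conforti, A. Durmus, and G. Greco, "Quantitative contraction rates for Sinkhorn's algorithm: beyond bounded costs and compact marginals," arXiv:2304.04451.

[13] S. Eckstein, "Hilbert's projective metric for functions of bounded growth and exponential convergence of Sinkhorn's algorithm," arXiv:2311.04041.

[14] A. Chiarini, G. Conforti, G. Greco, and L. Tamanini, "A semiconcavity approach to stability of entropic plans and exponential convergence of Sinkhorn's algorithm," arXiv:2412.09235.

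[15] O. D. Akyildiz, P. Del Moral, and J. Miguez, "On the contraction properties of Sinkhorn semigroups," arXiv:2503.09887.

[16] K. Eichinger, A. Kazeykina, Z. Ren, and H. Wang, "Exponential convergence of the Sinkhorn algorithm for the Schrödinger bridge with regime switching," arXiv:2607.19176.

[17] A. Eldesoukey, O. Movilla Miangolarra, and T. T. Georgiou, "An excursion onto Schrödinger's bridges: Stochastic flows with spatio-temporal marginals," arXiv:2404.07402.

[18] L. Carleson, "Interpolations by bounded analytic functions and the corona problem," *Ann. of Math.*, vol. 76, pp. 547–559, 1962.

[19] A. A. Solyanik, "On halo functions for differentiation bases," *Math. Notes*, vol. 54, 1993.

[20] R. R. Coifman and R. Rochberg, "Another characterization of BMO," *Proc. Amer. Math. Soc.*, vol. 79, pp. 249–254, 1980.

[21] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

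[22] L. Zajíček, "On the points of multiplicity of monotone operators," *Comment. Math. Univ. Carolin.*, vol. 19, pp. 179–189, 1978.

[23] G. F. Lawler and A. D. Sokal, "Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality," *Trans. Amer. Math. Soc.*, vol. 309, pp. 557–580, 1988.
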